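# General Reinforcement Learning with a Constant Number of Hypothesis Evaluations per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted reinforcement learning from a single trajectory in an arbitrary history-based environment. The learner has no model. It is given $K$ programs, one of which approximates the optimal action-value function uniformly to within $\varepsilon(1-\gamma)^2/1440$. We present a randomised agent that runs at most $5/2$ programs per time-step in expectation and has sample-complexity $O\big(\frac{K}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\big)$. With $K\ge8$ actions, $\gamma\ge1/2$, small $\varepsilon(1-\gamma)$ and small $\delta\le1/K$, this is optimal even among agents with $K$ complete models and unlimited computation. We also determine what more computation buys. For two actions, fixed $\gamma$, fixed $\varepsilon\le1/16$ and any $\delta\le1/64$, the minimax sample-complexity with $m\ge2$ evaluations per step is $\Theta\big(\frac Km\log\frac1\delta+\log\frac K\delta\big)$. This second upper bound extends to countable lists of programs.

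## 1 Introduction

We ask how much computation is needed to learn at the minimax rate in an environment that is not Markov and cannot be reset. Lattimore and Hutter (2014) showed that if the environment is one of $K$ known candidates, then their algorithm BayesExp is $\varepsilon$-suboptimal on only

$$O\left(\frac{K}{\varepsilon^2(1-\gamma)^3}\,\log\frac1{\varepsilon(1-\gamma)}\,\log\frac K\delta\right)$$

time-steps with probability $1-\delta$. The errors eventually stop, but the work does not. At every exploitation step BayesExp plans in the Bayesian mixture and in each surviving environment, and compares all their predictions. A similar cost appears in AIXI$tl$ (Hutter, 2005), which competes with programs of length $l$ by running up to order $2^l$ of them in every cycle. The cost looks necessary, since a neglected hypothesis may be the only one to know of an opportunity that is available right now.

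We show that it is unnecessary for randomised agents, and that models are unnecessary too. A hypothesis here is a program that reads the history and outputs a value for each action. One program must be uniformly close to the optimal action-value function, and the others are arbitrary. There are two main results.

- An agent that runs $5/2$ programs per step in expectation, and does no planning of its own, attains the bound above without the factor $\log\frac1{\varepsilon(1-\gamma)}$ (Theorem 1). With $K$ actions and the parameter ranges of Theorem 6, no agent can do better than replace $\log\frac K\delta$ by $\log\frac1\delta$, up to a constant.
- With $m\ge2$ evaluations per step and prior weight $w$ on the accurate program, $O\big(\frac1{mw}\log\frac1\delta+\log\frac1{w\delta}\big)$ errors suffice, even for a countable list (Theorem 8). The constant is exponential in the effective horizon. For uniform weights, two actions and small $\varepsilon$ and $\delta$, the dependence on $m$, $w$ and $\delta$ is optimal (Theorem 7).

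Finite classes were studied earlier by Dyagilev et al. (2008), Diuk et al. (2009) and Lattimore et al. (2013). The last of these tests two environments against the observed return, as we do, but searches the whole class to find the pair. Cohen et al. (2019) and Kim and Lee (2026) use fresh randomisation at each step to obtain asymptotic guarantees for countable classes, and we use the same device in Section 6. The agent of Kim and Lee is model-free. Both agents maintain a mixture over all hypotheses.

Value functions have been eliminated by their Bellman errors in episodic problems (Jiang et al., 2017) and by pairwise comparison on batch data (Xie and Jiang, 2021). These methods need resets or a data coverage assumption. The factor $K/m$ is familiar from prediction and bandits with limited advice (Seldin et al., 2014; Kale, 2014), where regret grows with time and the learner is not charged for the effect of its actions on the future. We know of no earlier finite sample-complexity bound for general environments in which the number of evaluations per step is independent of $K$.

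Several ingredients are borrowed. Evidence is gathered by betting (Shafer, 2021). Hypotheses that promise rewards in return for control appear in Baum (1999) and Oesterheld et al. (2023). The hypothesis to consult is chosen by a variant of Exp3 (Auer et al., 2002). Section 6 combines the update for specialists of Freund et al. (1997) with Levin's (1973) allocation of computation by prior weight. The main new ingredient is a test between two value functions that is triggered at a random level of accumulated disagreement, together with a hand-over rule that controls the cost of testing.

## 2 Notation

**Histories and Environments.** The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite. We write $x_t$ for the whole history preceding time-step $t$, and $a_t,r_t$ for the action and reward at that step. An environment $\mu$ maps each history and action to a distribution over observations and rewards.

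**Values.** Fix $\gamma\in[0,1)$. The optimal discounted value and action-value functions of $\mu$ are $V^*$ and $Q^*$. Their normalised versions $v^*:=(1-\gamma)V^*$ and $q^*:=(1-\gamma)Q^*$ take values in $[0,1]$. The true gap at step $t$ is $\Delta_t:=v^*(x_t)-q^*(x_t,a_t)$.

**Programs.** Program $k$ is a function $q_k$ from histories and actions to $[0,1]$. Its greedy policy is $\pi_k$, with ties broken in a fixed order. Its value and gaps are

$$v_k(x):=\max_aq_k(x,a),\qquad g_k(x,a):=v_k(x)-q_k(x,a).$$

It is *$\eta$-accurate* if $|q_k(x,a)-q^*(x,a)|\le\eta$ for all $x$ and $a$. The index $i$ is reserved for an accurate program and is unknown to the agent.

**Agents and Load.** An agent may randomise. It accesses the programs only by *evaluations*, each of which returns the vector $q_k(x,\cdot)$ for a chosen $k$ and $x$. The agent has *load* $m$ if, whatever the programs and the past, the expected number of evaluations in the next time-step is at most $m$. Our algorithms evaluate only at the current history. Our lower bounds allow any history.

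**Sample-Complexity.** Let $\mathcal G_t$ be generated by the history and all the agent's random choices before step $t$. Step $t$ is an *error* if

$$V^*(x_t)-\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}r_s\,\Big|\,\mathcal G_t\Big]>\varepsilon .$$

The number of errors over all time is $N$. The sample-complexity is the least $n$ with $\mathbb P(N>n)\le\delta$. For deterministic agents this is the criterion of Lattimore and Hutter (2014). Conditioning on past random choices prevents an agent from hiding an exploration phase to which it is already committed.

We assume $\delta\le1/2$ and $\bar\varepsilon:=\varepsilon(1-\gamma)\le1$. By the usual telescoping identity (Kakade and Langford, 2002), step $t$ is an error exactly when

$$\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}\Delta_s\,\Big|\,\mathcal G_t\Big]>\bar\varepsilon. \tag{1}$$

**Blocks.** After every step our agents toss a fresh coin, which ends the current *block* with probability $1-\gamma$. The last step of the current block is $T$ and its reward is $G:=r_T$. Under any policy, $G$ is an unbiased estimate of the normalised value from any step of the block.

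**Ville's Inequality.** If $(M_n)$ is a non-negative supermartingale with $M_0>0$, then with probability at least $1-\delta$ it holds that $M_n<M_0/\delta$ for all $n$.

## 3 Algorithm

At any moment one program, the *driver*, chooses the actions. A second, the *auditor*, adds up the gaps that it attributes to those actions. When the sum passes a random threshold the auditor makes a *challenge*, which may lead to a bet on $G$.

Each program has a number $L_k$ measuring the evidence against it. It *survives* while $L_k<1/\delta_1$ and is otherwise *eliminated*. It also has a weight $W_k$, which records how useful it has been as an auditor. Very small gaps are ignored by using

$$\tilde g_k(x,a):=g_k(x,a)\,\mathbb 1\{g_k(x,a)\ge\varepsilon_2\}.$$

**Table 1.** Constants

| $\varepsilon_1$ | $\varepsilon_2$ | $b$ | $\eta$ | $\alpha$ | $\delta_1$ |
|---|---|---|---|---|---|
| $\bar\varepsilon/12$ | $\varepsilon_1(1-\gamma)$ | $\varepsilon_2/40$ | $b(1-\gamma)/3$ | $1/2160$ | $\delta/5$ |

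**Algorithm 1.** Audit

Initialise $L_k=W_k=1$ for all $k$. At the start of each block call Round($j$) for any surviving $j$, or for an arbitrary $j$ if none survives.

**function** Round($j$)

1. Draw an auditor $k$ with probability $p_k:=\frac{W_k}{2\sum_lW_l}+\frac1{2K}$, and draw $\sigma$ uniformly from $[0,\varepsilon_1]$.
2. If $k$ is eliminated, follow $\pi_j$ to the end of the block and return.
3. Follow $\pi_j$, adding $\tilde g_k(x_t,\pi_j(x_t))$ to a running total, initially zero, before each action. Pause before acting at the first step $\tau$ at which the total exceeds $\sigma$. If the block ends first, return.
4. Write $v_j,v_k$ for the two values at $x_\tau$ and let $u:=(v_k-v_j-2b)_+$. Choose one of three options uniformly at random.
   - **(A)** Follow $\pi_j$ to the end of the block. With $\lambda:=\alpha\sigma$ and $R:=\min\{1,\sum_{t=\tau}^T\tilde g_k(x_t,a_t)\}$, set
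     $$\xi_j:=\lambda(v_j-G-b),\qquad \xi_k:=\lambda(G+R-v_k-b).$$
   - **(B)** Follow $\pi_k$ to the end of the block. With $\lambda:=u/216$, set
     $$\xi_j:=\lambda(G-v_j-b),\qquad \xi_k:=\lambda(v_k-G-b).$$
   - **(C)** End this round and start Round($k$) at the same history.
5. After (A) or (B), let $Y:=\log(1+\xi_j)+\log(1+\xi_k)$ and update
   $$L_j\leftarrow L_j(1+\xi_j),\qquad L_k\leftarrow L_k(1+\xi_k),\qquad W_k\leftarrow W_k\Big(1+\frac{Y}{2Kp_k}\Big).$$

We put $Y:=0$ in rounds without an update. A program never challenges itself, because its own actions have zero gap.

**The Options.** Option (A) catches a driver that promises more than it delivers. Option (B) catches a driver whose promise can be beaten. In option (B) the auditor drives unobserved, and it may lose much more than the test is worth. Option (C) starts the same drive with the same probability under a new auditor, so that these losses are also detected.

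**The Threshold.** A policy can be $\varepsilon$-suboptimal through many gaps of size about $\varepsilon_2$. Testing them separately would cost an extra factor of order $(1-\gamma)^{-2}$. Waiting for their sum to reach a fixed level does not work either, because there may then be nothing left to bet on. With a random level, a constant fraction of the sum is still to come on average.

**Computation.** A step needs at most two evaluations, plus one for each use of option (C) during that step. The expected number of such uses is at most $\sum_{n\ge1}3^{-n}=1/2$, so the load is $5/2$. If the weights and the survivors are stored in a binary tree, the other work after initialisation is $O(|\mathcal A|+\log K)$ arithmetic operations per step in expectation.

## 4 Upper Bound on Sample-Complexity

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\mu$ be any environment, and suppose one of $q_1,\dots,q_K$ is $\eta$-accurate for $\eta=\varepsilon(1-\gamma)^3/1440$. Then Algorithm 1 has load $5/2$ and*

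$$\mathbb P\left(N>\frac{CK}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\right)\le\delta .$$

**Proof Overview**

(a) The accurate program survives with high probability.

(b) Every auditor produces non-negative evidence on average. The accurate one produces evidence in proportion to the loss of the driver.

(c) The total evidence is bounded, and the weights make the agent competitive with always consulting the accurate auditor. This bounds the losses in all rounds, including those that the accurate program never sees.

(d) Losses in option (B) are controlled by symmetry with option (C).

(e) A bound on losses implies a bound on errors.

We first define the loss of a driver. Let $\Delta'_t:=(\Delta_t-2\varepsilon_2)_+$. For a trajectory that follows $\pi_j$ from history $x$ to the end of the block, define

$$f_j(x):=\mathbb E\Big(\sum_t\Delta'_t-\varepsilon_1\Big)_+ .$$

Lemma 11 in the appendix shows that $f_j(x)\le1$.

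**Lemma 2.** *With probability at least $1-\delta_1$, program $i$ is never eliminated.*

*Proof.* Condition on everything up to a challenge involving $i$, including the option chosen. If $\pi_i$ is followed from $\tau$, then $\mathbb EG\ge v_i(x_\tau)-b$ by Lemma 11. Whichever policy is followed, the same lemma gives

$$\mathbb E\Big[G+\sum_{t=\tau}^Tg_i(x_t,a_t)\Big]\le v_i(x_\tau)+b.$$

The first inequality covers $i=j$ in (A) and $i=k$ in (B). The second covers the other two cases. Thus $\mathbb E\xi_i\le0$ in all cases, so $L_i$ is a positive supermartingale and Ville's inequality applies. □

For a given round, let $\varphi(k)$ be the expectation of $Y-4Y^2$ conditional on the past and on the auditor being $k$.

**Lemma 3.** *In a round starting at $x$ with driver $j$, we have $\varphi(k)\ge0$ for every $k$. If $i$ survives, then $\varphi(i)\ge\alpha\varepsilon_1f_j(x)/72$.*

*Proof.* If $k$ is eliminated then $Y=0$, so suppose it survives. In options (A) and (B) we have $|\xi_j|,|\xi_k|\le2\lambda\le1/108$. Hence $|Y|\le5\lambda$, and $\log(1+\xi)\ge\xi-\xi^2$ gives

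$$Y-4Y^2\ge\xi_j+\xi_k-108\lambda^2 .$$

In option (B) the right-hand side equals $u^2/432$. In option (A) it is at least

$$\alpha\sigma(R-u-4b)-108\alpha^2\sigma^2\ \ge\ \alpha\sigma\Big(R-4b-\frac{\sigma}{10}\Big)-\frac{u^2}{432},$$

where we used $\alpha\sigma u\le u^2/432+108\alpha^2\sigma^2$ and $216\alpha=1/10$. The two options are equally likely and $u$ is determined before the choice. The terms in $u^2$ therefore cancel in expectation.

Consider a trajectory that follows $\pi_j$ from $x$ to the end of the block. Couple it with the real trajectory up to the challenge, and to the end if there is no challenge or (A) is chosen. Let $S$ be the sum of $\tilde g_k$ along it, and put $\bar S:=\min\{S,1\}$ and $s:=\min\{S,\varepsilon_1\}$.

The variable $S$ is independent of $\sigma$, and a challenge occurs exactly when $\sigma<S$. In that case $R\ge\bar S-\sigma$, because the total before $\tau$ is at most $\sigma$. Also $S>0$ implies $\bar S\ge\varepsilon_2=40b$. Therefore

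$$\varphi(k)\overset{(a)}\ge\frac{\alpha}{3\varepsilon_1}\,\mathbb E\int_0^s\sigma\Big(\frac9{10}\bar S-\frac{11}{10}\sigma\Big)d\sigma\overset{(b)}\ge\frac{\alpha}{36\varepsilon_1}\mathbb E[s^2\bar S]\overset{(c)}\ge\frac{\alpha\varepsilon_1}{36}\mathbb E\big[\bar S\,\mathbb 1\{S\ge\varepsilon_1\}\big], \tag{2}$$

where (a) collects the preceding bounds, (b) follows by integrating and using $s\le\bar S$, and (c) holds by the definition of $s$. This proves the first claim.

Now let $k=i$, and let $S'$ be the sum of $\Delta'_t$ along the same trajectory. Accuracy gives $\Delta_t\le g_i(x_t,a_t)+2\eta$. Hence $\Delta'_t\le(g_i(x_t,a_t)-\varepsilon_2)_+\le\tilde g_i(x_t,a_t)$ and $S'\le S$. Applying Lemma 11 at the first step at which the partial sum of $\Delta'_t$ exceeds $1$ shows that $\mathbb E(S'-1)_+\le\mathbb P(S'>1)$. It follows that

$$f_j(x)\le\mathbb E\big[\min\{S',1\}\mathbb 1\{S'\ge\varepsilon_1\}\big]+\mathbb P(S'>1)\le2\,\mathbb E\big[\bar S\,\mathbb 1\{S\ge\varepsilon_1\}\big].$$

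Combining this with (2) completes the proof. □

**Lemma 4.** *Let $\varphi_n$ denote $\varphi$ in round $n$. With probability at least $1-\delta_1$,*

$$\sum_n\varphi_n(i)\le2K\log\frac{2K}{\delta_1^2}.$$

*Proof.* Define

$$Z:=\frac{\sum_lW_l}{W_i}\Big(\prod_lL_l\Big)^{-1/K}.$$

Initially $Z=K$. Only surviving programs are updated, so $L_l\le2/\delta_1$ for every $l$, and $Z\ge\delta_1/2$ at all times.

Consider a round with auditor $k$ and let $\beta_k:=1/(2Kp_k)\in(0,1]$. The round multiplies $W_k$ by $1+\beta_kY$, the sum of the weights by $1+(1-\beta_k)Y/K$, and $\prod_lL_l$ by $\exp(Y)$. Put $c_k:=\beta_k(1/K+\mathbb 1\{k=i\})\le2$. The new value $Z'$ satisfies

$$\frac{Z'}Z\overset{(a)}\le\exp(-c_kY+c_k^2Y^2)\overset{(b)}\le1-c_kY+2c_k^2Y^2\overset{(c)}\le1-c_k(Y-4Y^2),$$

where (a) uses $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, (b) uses $|c_kY|\le1/20$, and (c) uses $c_k\le2$. Since every $\varphi(k)$ is non-negative,

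$$\mathbb E[Z'/Z\mid\text{past}]\le1-p_i\beta_i\varphi(i)=1-\frac{\varphi(i)}{2K}.$$

Thus $Z\exp\big(\sum\varphi_n(i)/(2K)\big)$, with the sum over completed rounds, is a supermartingale. Apply Ville's inequality. □

*Proof (of Theorem 1).* The load was bounded in Section 3. Divide time into *segments* as follows. Each round contributes one segment, possibly empty, consisting of the steps on which its driver acts. Each use of option (B) contributes another. If segment $n$ starts at history $x$ and follows $\pi_j$, write $f_n:=f_j(x)$.

**Step 1: Bounding Audited Losses.** By Lemmas 2, 3 and 4, with probability at least $1-2\delta_1$ the segments of the first kind satisfy

$$F:=\sum_{\text{first kind}}f_n\le\frac{144K}{\alpha\varepsilon_1}\log\frac{2K}{\delta_1^2}.$$

**Step 2: Bounding Unaudited Losses.** At a challenge, $f:=f_k(x_\tau)$ is determined before the option is drawn. Option (B) starts a segment of the second kind with this value, and option (C) starts one of the first kind with the same value. For $f\in[0,1]$, convexity gives $\exp(f/3)+\exp(-f)\le2$. Hence

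$$\exp\Big(\tfrac13\sum_{\text{(B)}}f-\sum_{\text{(C)}}f\Big)$$

is a supermartingale over successive challenges. With probability at least $1-\delta_1$, the sum over all segments therefore satisfies

$$\sum_nf_n\le4F+3\log\frac1{\delta_1}.$$

**Step 3: Splitting the Gaps.** Let $z_t$ be the increase at step $t$ of $(\sum_s\Delta'_s-\varepsilon_1)_+$, where the sum runs over the current segment so far. Then $0\le z_t\le\Delta_t$. A segment is an initial part of a trajectory of the kind that defines $f_n$, so the expected sum of $z_t$ over segment $n$ is at most $f_n$.

The remainder $\Delta_t-z_t$ consists of at most $2\varepsilon_2$ per step and a further $\varepsilon_1$ per segment. The expected number of rounds in a block is at most $3/2$, and each ends with option (B) with probability at most $1/3$. So a block has at most two segments in expectation, and the same holds for the rest of a block given $\mathcal G_t$. A new block starts at each later step with probability $1-\gamma$. Consequently

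$$\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}(\Delta_s-z_s)\,\Big|\,\mathcal G_t\Big]\le\frac{2\varepsilon_2}{1-\gamma}+2\varepsilon_1\Big(1+(1-\gamma)\sum_{n\ge1}\gamma^n\Big)\le6\varepsilon_1=\frac{\bar\varepsilon}2 .$$

**Step 4: Counting Errors.** Step 3 verifies the conditions of Lemma 12. Together with Steps 1 and 2, it shows that with probability at least $1-5\delta_1=1-\delta$,

$$N\le\frac{24}{\bar\varepsilon(1-\gamma)}\Big(8F+9\log\frac2{\delta_1}\Big)=O\Big(\frac{K}{\bar\varepsilon^{\,2}(1-\gamma)}\log\frac K\delta\Big).$$

Substituting $\bar\varepsilon=\varepsilon(1-\gamma)$ gives the result. □

**Corollary 5.** *The bound of Theorem 1 holds with load $5/2$ for every class of $K$ environments, taking their normalised optimal action-value functions as the programs. It also holds for every class whose normalised optimal action-value functions have an $\eta$-cover of size $K$ in the supremum norm.*

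## 5 Lower Bounds on Sample-Complexity

The first lower bound shows that Theorem 1 loses little by its low load and its lack of models. It combines the bandit argument of Mannor and Tsitsiklis (2004) with the delay construction described by Lattimore and Hutter (2014). We give a proof because their policies are deterministic and ours are not. Below, $c>0$ denotes an absolute constant, rewards are binary, and there is a single observation.

**Theorem 6.** *Let $K\ge8$, $\gamma\ge1/2$, $\varepsilon(1-\gamma)\le1/256$ and $\delta\le1/64$. There are $K$ environments with $K$ actions such that every agent, even one with complete knowledge of the class, has sample-complexity at least $\frac{cK}{\varepsilon^2(1-\gamma)^3}\log\frac1\delta$ in one of them.*

*Proof.* Let $h:=\lceil1/(1-\gamma)\rceil$, so that $1/8\le\gamma^h\le1/2$, and let $\zeta:=64\bar\varepsilon\le1/4$. Time is divided into periods of length $2h$. The first $h$ steps are waiting steps with zero reward. The next action selects a coin, whose outcome is paid on each of the last $h$ steps. Other actions have no effect. In environment $k$, coin $k$ has mean $1/2+\zeta$ and the others are fair. Let $\mathbb P_0$ be the law when all coins are fair.

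At a waiting step $t$, let $p_t(k)$ be the probability given $\mathcal G_t$ that coin $k$ is selected next. This is the same function of the past in every environment. In environment $k$ the left-hand side of (1) is at least $\gamma^h(1-\gamma^h)\zeta(1-p_t(k))$. So $t$ is an error whenever $p_t(k)\le1/2$.

Over $n$ periods, some coin $k$ is selected at most $n/K$ times in $\mathbb P_0$-expectation. Let $E$ be the event that $p_t(k)\le1/2$ on at least $hn/2$ waiting steps. Markov's inequality gives $\mathbb P_0(E)\ge1-4/K\ge1/2$. The relative entropy over these periods satisfies $\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le4\zeta^2n/K$. By data processing it is at least $\frac12\log(1/\mathbb P_k(E))-\log2$. Therefore

$$\mathbb P_k(E)\ge\tfrac14\exp(-8\zeta^2n/K),$$

which exceeds $\delta$ for $n=\lfloor K\log(1/(8\delta))/(8\zeta^2)\rfloor$. □

The second lower bound concerns computation and needs only two actions.

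**Theorem 7.** *Let $|\mathcal A|=2$, $K\ge2$, $\varepsilon\le1/16$ and $\delta\le1/64$. Suppose an agent with load $m$ has sample-complexity at most $N_0$ whenever its programs are the exact functions $q^*$ of $K$ environments, one of which is true. Then*

$$N_0\ge c\Big(\frac Km\log\frac1\delta+\log\frac K\delta\Big).$$

*Proof.* We may take $N_0$ to be an integer. In all the environments below, a label $y_t\in\{0,1\}$ is generated independently of the actions and $r_t=\mathbb 1\{a_t=y_t\}$. The suboptimality at step $t$ is then at least the expected immediate loss of reward. Let $\mathbb P_0$ be the law when the labels are independent and uniform.

**Step 1: Confidence.** Take two environments, padding the list with copies. In environment $k\in\{0,1\}$ the labels independently equal $k$ with probability $3/4$. At each step the agent's action distribution has immediate loss at least $1/4$ in one of the two.

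Let $n:=2N_0+1$. For some $k$, with $\mathbb P_0$-probability at least $1/2$, this happens in environment $k$ on more than $N_0$ of the first $n$ steps. The likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ on these steps is at least $2^{-n}$. Hence $\delta\ge2^{-n-1}$, which gives $N_0\ge\frac13\log_2(1/\delta)$.

**Step 2: Identification.** Let $l:=\lfloor\log_2K\rfloor$. Take one deterministic environment for each possible sequence of the first $l$ labels, and choose the truth uniformly. Given the past, each of these steps has immediate loss at least $1/2$ with probability at least $1/2$. So $N\ge l/2$ with probability at least $1/2$, and $N_0\ge l/2$.

**Step 3: Computation.** Draw independent uniform bits $B_{k,t}$. In environment $k$ the label $y_t$ independently equals $B_{k,t}$ with probability $3/4$. The optimal value is constant, so an evaluation of program $k$ reveals just one bit $B_{k,t}$. From now on $\mathbb P_0$ and $\mathbb P_k$ include the random bits.

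Let $n:=400N_0$, and let $E$ be the event that the first $n$ rewards sum to at most $0.57n$. A step that is not an error has conditional expected reward at least $11/16$. If $N\le N_0$, these conditional expectations sum to at least $0.64n$. The Azuma–Hoeffding inequality and Step 1 give

$$\mathbb P_k(E)+\mathbb P_0(E^c)\le\delta+2\exp(-2(0.07)^2n)\le3\delta .$$

Some program $k$ is evaluated at most $mn/K$ times in $\mathbb P_0$-expectation during these steps. Apply the chain rule for relative entropy to everything the agent sees. A non-zero term arises only when the second member of a pair $(B_{k,t},y_t)$ is revealed, and it equals $\frac12\log\frac43<\frac16$. The relative entropy is therefore at most $mn/(6K)$.

The Bretagnolle–Huber inequality states that $P(E^c)+Q(E)\ge\frac12\exp(-\mathrm{KL}(P,Q))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It yields $6\delta\ge\exp(-mn/(6K))$, and so $N_0\ge\frac{3K}{400m}\log\frac1\delta$. Averaging the three bounds completes the proof. □

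## 6 Trading Computation for Samples

We now match Theorem 7 for every $m\ge2$. The list may be countable, with prior weights $w_k>0$ summing to one. Infinitely many programs cannot each be given a costly test, so the agent instead explores a little at every step and settles bets by importance weighting.

Let $h:=\lfloor m/2\rfloor$, and let $d\ge1$ be the least integer with $\gamma^d\le\varepsilon_2/8$. Put

$$\Lambda:=(|\mathcal A|/\varepsilon_2)^d,\qquad\kappa:=\varepsilon_2/(16d\Lambda^2).$$

For a set $\mathcal S$ of programs write $W(\mathcal S):=\sum_{k\in\mathcal S}W_k$.

**Algorithm 2.** Council

Initialise $W_k=w_k$. In each block do the following.

1. Let the *council* $\mathcal C$ be the $h$ programs of largest weight $W_k$, or all programs if there are fewer. Form the *panel* $\mathcal P$ by adding $h$ independent draws from the distribution $(W+w)/2$.
2. At each step evaluate the panel. With probability $\varepsilon_2$ take a uniformly random action. Otherwise draw a fresh *leader* $j\in\mathcal C$ with probability $W_j/W(\mathcal C)$ and take $\pi_j(x_t)$. Let $P_t(a)$ be the resulting probability of action $a$.
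3. At the end of the block define $B_{jk}(t)$ for $j,k\in\mathcal P$ and each step $t$ of the block. If $q_j(x_t,a_t)-q_k(x_t,a_t)>\varepsilon_2$ and $T-t<d$, then
   $$B_{jk}(t):=\Big(G-\frac{q_j(x_t,a_t)+q_k(x_t,a_t)}2\Big)\prod_{s=t+1}^T\frac{\mathbb 1\{a_s=\pi_j(x_s)\}}{P_s(a_s)} .$$
   Otherwise $B_{jk}(t):=0$.
4. Let $X_{jk}:=\kappa\sum_t(B_{jk}(t)-B_{kj}(t))$. Simultaneously for all $j\in\mathcal P$, update
   $$W_j\leftarrow W_j\Big(1+\sum_{k\in\mathcal P}\frac{W_k}{W(\mathcal P)}X_{jk}\Big).$$

Since $|X_{jk}|\le\kappa d\Lambda\le1/2$ and $X_{jk}=-X_{kj}$, the weights remain positive and sum to one.

**Theorem 8.** *Let $m\ge2$ be an integer, and suppose program $i$ is $\eta$-accurate with $\eta$ as in Theorem 1. Algorithm 2 never makes more than $m$ evaluations in a step. With probability at least $1-\delta$,*

$$N\le C'\Big(\frac1{mw_i}\log\frac1\delta+\log\frac1{w_i\delta}\Big),$$

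*where $C'=(|\mathcal A|/\varepsilon_2)^{O(d)}$ depends only on $\varepsilon$, $\gamma$ and $|\mathcal A|$.*

*Proof.* **Step 1: Splitting the Gaps.** Call program $k$ *wrong* at step $t$ if $|q_k(x_t,a)-q_i(x_t,a)|>\varepsilon_2$ for some $a$. Let $z_t:=\Delta_t$ if the agent follows a wrong leader, and $z_t:=0$ otherwise.

A leader that is not wrong incurs a gap of at most $2(\varepsilon_2+\eta)$. Hence $\mathbb E[\Delta_t-z_t\mid\mathcal G_t]\le4\varepsilon_2$. Since $4\var_{}\!\varepsilon_2/(1-\gamma)\le\bar\varepsilon/2$, Lemma 12 applies with the blocks as segments.

Condition on the past at the start of a block, and let $f$ be the expected sum of $z_t$ in it. Let $n_k$ count its steps with $|q_k(x_t,a_t)-q_i(x_t,a_t)|>\varepsilon_2$. Every action has probability at least $\varepsilon_2/|\mathcal A|$, so

$$f\le\frac{|\mathcal A|}{\varepsilon_2}\sum_{k\in\mathcal C}\frac{W_k}{W(\mathcal C)}\mathbb En_k. \tag{3}$$

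The law of the trajectory in the block does not depend on the programs added to the council.

**Step 2: The Accurate Program Gains Weight.** Fix a panel containing $i$, and condition on everything up to the choice of $a_t$. The product in $B_{jk}(t)$ changes the law of the remaining actions to that of $\pi_j$. The restriction $T-t<d$ changes the expectation by at most $\gamma^d$.

Suppose step $t$ is counted by $n_k$. If $q_i(x_t,a_t)$ is the larger value, then the new law follows $\pi_i$, and Lemma 11 gives $\mathbb EG\ge q_i(x_t,a_t)-b$ under that law. If it is the smaller, the lemma gives $\mathbb EG\le q_i(x_t,a_t)+b$. In both cases $B_{ik}(t)-B_{ki}(t)$ has conditional expectation at least $\varepsilon_2/2-b-\gamma^d\ge\varepsilon_2/4$.

At most $\min\{d,n_k\}$ terms of $X_{ik}$ are non-zero, so $X_{ik}^2\le\kappa^2\Lambda^2dn_k$. Thus

$$\mathbb E[X_{ik}-2X_{ik}^2]\ge\frac{\kappa\varepsilon_2}8\,\mathbb En_k .$$

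The panel has at most $h$ members outside the council, none heavier than a council member. Hence $W(\mathcal P)\le2W(\mathcal C)$. Now use convexity of $1/(1+y)$, the bound $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, and (3). The updated weight satisfies

$$\mathbb E[W_i/W_i'\mid\mathcal P]\le1-\kappa'f,\qquad\kappa':=\frac{\kappa\varepsilon_2^2}{16|\mathcal A|}.$$

The weight is unchanged when $i\notin\mathcal P$. Averaging over the panel gives

$$\mathbb E[W_i/W_i']\le1-p\kappa'f,\qquad p:=\mathbb P(i\in\mathcal P)\ge\tfrac13\min\{1,h(W_i+w_i)\}. \tag{4}$$

**Step 3: A Potential Function.** Let $h':=\min\{h,1/w_i\}$ and $\theta:=h'w_i\in(0,1]$. Define

$$Z:=\frac{w_i}{W_i}+(h'W_i)^{-\theta}.$$

By (4) and Jensen's inequality, the two terms are multiplied in expectation by at most $1-p\kappa'f$ and $1-\theta p\kappa'f$ respectively.

If $h'(W_i+w_i)\ge1$, then $p\ge1/3$. Otherwise the first term falls in expectation by at least $\theta\kappa'f(1+w_i/W_i)/3$. Moreover $Z\le3(1+w_i/W_i)$, because $\theta^{-\theta}\le2$. In both cases

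$$\mathbb EZ'\le Z(1-\theta\kappa'f/9).$$

Initially $Z\le3$, and $Z\ge(h')^{-\theta}$ at all times. By Ville's inequality, with probability at least $1-\delta/3$ the sum over blocks satisfies

$$\sum_nf_n\le\frac9{\kappa'}\Big(\frac1\theta\log\frac9\delta+\log h'\Big).$$

Finally, $1/\theta\le1+3/(mw_i)$ and $h'\le1/w_i$. Apply Lemma 12 with confidence parameter $\delta/3$. □

**Corollary 9.** *Fix two actions, binary rewards, $\gamma\in[0,1)$ and $\varepsilon\le1/16$. For all integers $K,m\ge2$ and all $\delta\le1/64$, the minimax sample-complexity at load $m$, over lists of $K$ programs containing an $\eta$-accurate one, is*

$$\Theta\Big(\frac Km\log\frac1\delta+\log\frac K\delta\Big),$$

*with constants depending only on $\varepsilon$ and $\gamma$.*

This is compatible with Theorem 6, which uses $K$ actions. It is also compatible with the linear lower bound of Lattimore and Hutter (2014), which concerns deterministic policies.

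*Remark 10.* Take the list of all binary programs, halted at a prescribed time limit and given a default output if they fail. Assign weight $2^{-l}/(l(l+1))$ to each program of length $l\ge1$. With $m=2$, Algorithm 2 runs two programs per step. For fixed $\varepsilon$, $\gamma$ and $\mathcal A$, it has sample-complexity $O(l^22^l\log\frac1\delta)$ in every environment for which some program of length $l$ is $\eta$-accurate within the limit. It need not know $l$. The factor $2^l$, which AIXI$tl$ pays in time at every step, is paid here once, in errors. The guarantees are different: AIXI$tl$ needs no accurate program and competes with programs that provably do not overrate themselves.

## 7 Conclusion

In the worst case, the sample-complexity of BayesExp can be attained without a mixture, without models, and without attending to more than a few hypotheses at a time. It suffices that one of $K$ programs is uniformly close to the optimal action-value function. For fixed accuracy, horizon and confidence and two actions, extra computation then reduces the number of errors in proportion, until it reaches order $\log K$.

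The results count evaluations and do not bound the cost of a single one. A program derived from a model may have to plan, and a program with an internal state may have to rebuild it from the history. The agent also stores numbers for every program it has tested.

Two questions remain. We do not know whether the required accuracy $\eta$ has the best dependence on $\gamma$. Nor do we have one algorithm that is optimal in the load, the horizon and the number of actions together.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32(1), 48–77 (2002)

Baum, E.B.: Toward a model of intelligence as an economy of agents. Machine Learning 35(2), 155–185 (1999)

Cohen, M.K., Catt, E., Hutter, M.: A strongly asymptotically optimal agent in general environments. In: IJCAI (2019)

Diuk, C., Li, L., Leffler, B.: The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In: ICML (2009)

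Dyagilev, K., Mannor, S., Shimkin, N.: Efficient reinforcement learning in parameterized models: Discrete parameter case. In: EWRL (2008)

Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and combining predictors that specialize. In: STOC (1997)

Hutter, M.: Universal Artificial Intelligence. Springer (2005)

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R.E.: Contextual decision processes with low Bellman rank are PAC-learnable. In: ICML (2017)

Kakade, S., Langford, J.: Approximately optimal approximate reinforcement learning. In: ICML (2002)

Kale, S.: Multiarmed bandits with limited expert advice. In: COLT (2014)

Kim, Y., Lee, J.: A model-free universal AI. arXiv:2602.23242 (2026)

Lattimore, T., Hutter, M.: Bayesian reinforcement learning with exploration. In: ALT, LNAI 8776, pp. 170–184 (2014)

Lattimore, T., Hutter, M., Sunehag, P.: The sample-complexity of general reinforcement learning. In: ICML (2013)

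Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)

Levin, L.A.: Universal sequential search problems. Problems of Information Transmission 9(3), 265–266 (1973)

Mannor, S., Tsitsiklis, J.: The sample complexity of exploration in the multi-armed bandit problem. Journal of Machine Learning Research 5, 623–648 (2004)

Oesterheld, C., Demski, A., Conitzer, V.: A theory of bounded inductive rationality. In: TARK (2023)

Seldin, Y., Bartlett, P., Crammer, K., Abbasi-Yadkori, Y.: Prediction with limited advice and multiarmed bandits with paid observations. In: ICML (2014)

Shafer, G.: Testing by betting: A strategy for statistical and scientific communication. Journal of the Royal Statistical Society A 184(2), 407–431 (2021)

Xie, T., Jiang, N.: Batch value-function approximation with only realizability. In: ICML (2021)

## A Properties of Value Functions

**Lemma 11.** *Condition on everything up to and including the choice of $a_t$. However the later actions are chosen,*

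$$\mathbb E\Big[G+\sum_{s=t}^T\Delta_s\Big]=v^*(x_t).$$

*In particular $\mathbb E\sum_{s=t}^T\Delta_s\le1$. If $i$ is $\eta$-accurate, then*

$$\Big|\,\mathbb E\Big[G+\sum_{s=t}^Tg_i(x_s,a_s)\Big]-v_i(x_t)\Big|\le b .$$

*Proof.* Consider the process $v^*(x_s)+\sum_{l=t}^{s-1}\Delta_l$, with $G$ replacing the first term once the block has ended. The Bellman equation

$$q^*(x_s,a_s)=\mathbb E[(1-\gamma)r_s+\gamma v^*(x_{s+1})\mid x_s,a_s]$$

shows that it is a martingale. Its increments are bounded and $T-t$ has finite mean, so optional stopping gives the identity.

For the last claim, $|v_i-v^*|\le\eta$ and $|g_i(x_s,a_s)-\Delta_s|\le2\eta$. The expected number of terms is $1/(1-\gamma)$, so the total discrepancy is at most $3\eta/(1-\gamma)=b$. □

The final lemma plays the role of the failure phases of Lattimore and Hutter (2014), without truncating the horizon.

**Lemma 12.** *Divide each block into finitely many consecutive segments at stopping times. Let $z_t\in[0,\Delta_t]$ be determined once $a_t$ is chosen, and suppose that for every $t$*

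$$\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}(\Delta_s-z_s)\,\Big|\,\mathcal G_t\Big]\le\frac{\bar\varepsilon}2 .$$

*Let $f_n$ be determined at the start of segment $n$ and bound the conditional expectation of the sum of $z_t$ over that segment. Then with probability at least $1-2\delta$,*

$$N\le\frac{24}{\bar\varepsilon(1-\gamma)}\Big(2\sum_nf_n+3\log\frac2\delta\Big).$$

*Proof.* Let $U_n$ be the sum of $z_t$ over segment $n$, and condition on the start of the segment. For $l\ge1$,

$$U_n^l\le l!\sum_{t_1\le\dots\le t_l}z_{t_1}\cdots z_{t_l}.$$

By Lemma 11, the sum over the last index has conditional expectation at most one, given everything up to the action at the preceding index. Removing the indices in turn gives $\mathbb EU_n^l\le l!\,f_n$. Hence $\mathbb E\exp(U_n/2)\le1+f_n\le\exp(f_n)$. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_tz_t\le2\sum_nf_n+2\log\frac1\delta. \tag{5}$$

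Now define $D_t:=\mathbb E[\sum_{s\ge t}\gamma^{s-t}z_s\mid\mathcal G_t]\in[0,1]$. By (1), an error at step $t$ implies $D_t>\bar\varepsilon/2$. We have

$$\begin{aligned}
\mathbb E[\exp(-z_t)(3-D_{t+1})\mid\mathcal G_t]
&\overset{(a)}\le3-\mathbb E\big[D_{t+1}+\tfrac54z_t\mid\mathcal G_t\big]\\
&\overset{(b)}\le3-D_t-\frac{1-\gamma}4D_t\\
&\le(3-D_t)\exp\Big(-\frac{1-\gamma}{12}D_t\Big),
\end{aligned}$$

where (a) uses $3-D_{t+1}\ge2$ and $1-\exp(-z)\ge5z/8$ on $[0,1]$, and (b) uses $D_t=\mathbb E[z_t+\gamma D_{t+1}\mid\mathcal G_t]$. Therefore

$$(3-D_t)\exp\Big(\sum_{s<t}\Big(\frac{1-\gamma}{12}D_s-z_s\Big)\Big)$$

is a supermartingale. With probability at least $1-\delta$,

$$\frac{\bar\varepsilon(1-\gamma)}{24}N\le\frac{1-\gamma}{12}\sum_tD_t\le\sum_tz_t+\log\frac2\delta .$$

Substituting (5) completes the proof. □
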